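\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Pa}{Pa}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Proof of the Graphical Criterion for Linear Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp bounds on a counterfactual probability in a discrete causal model are the
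optima of a polynomial program. For diagrams with at most two hidden causes per
confounded component, Bellot (2026) determined when this program reduces to one
linear program. The difficult part is to decide which components can reproduce
every proper factor. The original proof treats three cases separately, using an
induction on sources, a double induction, and an identity between conditional
gaps. We give a self-contained proof of the whole theorem in which this part is
one lemma. Sufficiency is the chain rule in a suitable order, and necessity
follows from three assignments of zeros and ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When some causes are hidden, models that agree on the data can disagree on a
counterfactual, and the most one can report is the range of its possible values
\citep{pearl2009}. For discrete variables that range is found by optimizing over
laws of response types. The program is linear for the instrumental variable
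\citep{balke1997} and for a wider class of diagrams \citep{sachs2023}, but it is
polynomial in general \citep{zhang2022,duarte2024}.

\citet[Thm.~1]{bellot2026} gave a criterion for the linear case when no
confounded component has more than two hidden causes. It has three parts:
saturation, covering, and linearity of the objective. Most of the proof goes into
showing that saturation is equivalent to three tests on the diagram.

This paper gives a simpler proof of the same theorem, graphical tests included.
It rests on the following observation.

\begin{center}
\begin{minipage}{0.85\textwidth}
\centering
\textit{A component that passes the tests can be listed so that each variable,
together with all later variables that are not its children, lies under a single
hidden cause.}
\end{minipage}
\end{center}

We store the random seed of each variable in that cause. Every later variable can
then either read its value or recompute it, so the chain rule can be run as it
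stands. This one construction handles zero, one, or two hyperedges, with or
without outside parents, and needs no induction on the diagram. In the other
direction, the identity between conditional gaps is replaced by a switch that
sends one fair bit to either of two independent sides. The other steps are short
and follow the original in outline. \hyperref[app:related]{Appendix~C} records
what is inherited and what is new. No result of that paper, or of any other paper
on causal inference, is assumed.

\section{Background}
\label{sec:setup}

A \emph{causal diagram} $\G$ is a directed acyclic graph on observed variables
$\bV$, together with a family of \emph{hyperedges} $H\subseteq\bV$. Each variable
has a finite domain with at least two values, two of which we call $0$ and $1$. A
\emph{root} is a variable without parents. A \emph{model} on $\G$ has independent
latents, one for each hyperedge and one for each \emph{unconfounded} variable
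(a variable on no hyperedge). It computes each $V$ from its parents $\Pa_V$ and
the latents attached to $V$. A hyperedge contained in another is deleted, since
its latent can be merged into that of the larger one.

The \emph{$c$-components} are the classes of variables connected by hyperedges.
The \emph{outside parents} of a component $C$ are the members of
$\Pa(C)\setminus C$. Throughout, each component has at most two hyperedges
$H_1,H_2$, and we write
\[
S_1=C\setminus H_2,\qquad S_2=C\setminus H_1,\qquad S_{12}=H_1\cap H_2 .
\]
The variables in $S_1\cup S_2$ are \emph{private}. If $C$ is one hyperedge or an
unconfounded variable, we put $H_1=H_2=C$. Splitting the latent in two in this way
changes nothing, and these cases then need no separate treatment.

\subsection{Response types}

Once the latents are fixed, the mechanism of $V$ is a map $R_V$ from parent values
to values of $V$, called its \emph{response type}. The response type of a root is
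its value. A law $q$ of $R_C=(R_V)_{V\in C}$ is \emph{realizable} if some model
induces it. Different components have different latents, so the vectors $R_C$ are
independent and their laws $q_C$ can be chosen separately. These laws determine
the probability of every counterfactual event, nested or not. Define the linear
map $A_C$ by
\[
(A_Cq)(\bv)=q\{R_V(\pa_V)=v_V\text{ for all }V\in C\},
\]
where $\pa_V$ is read from $\bv$. Thus $A_Cq$ is the law of $C$ when its outside
parents are held at the values given by $\bv$.

\subsection{The identification program}

A \emph{table} is a law $P$ of $\bV$, and it is \emph{positive} if no cell is
zero. A \emph{linear query} $Q$ is a linear combination of probabilities of
counterfactual events, possibly divided by an observational probability. Such a
denominator is a positive constant once $P$ is given, and we suppress it. The
\emph{sharp bounds} are the extreme values of $Q$ over the models that
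reproduce $P$.

Fix a causal (topological) order $\prec$ and a positive table. The \emph{factor}
of $C$ \citep{tian2002} and its \emph{feasible set} are
\[
P_C(\bv)=\prod_{V\in C}P(v_V\mid\bv_{\prec V}),
\qquad
F_C(P)=\{q\text{ realizable}:A_Cq=P_C\}.
\]
The factor is \emph{proper} if it is a function of $C$ and its outside parents
alone. Every $A_Cq$ is such a function, so $F_C(P)$ is empty when $P_C$ is
improper.

\section{Necessary and Sufficient conditions for Linearity}
\label{sec:theorem}

This section states the criterion. The definitions are those of
\citet[Defs.~5--8]{bellot2026}, written with the convention above.

\subsection{The reduced program}

\begin{definition}[Reduced program]
\label{def:reduced}
Expand each event of $Q$ recursively into evaluations of response types. A
component is \emph{removed} if the events depend on its response types only
through its roots, or not at all. An unconfounded variable that is not removed is
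\emph{pinned} if each event evaluates it in at most one world. The other
components $C_1,\dots,C_K$ \emph{remain}, and we index their objects by $j$.

Average over the roots of each removed component with their margin under $P$, and
over the value of each pinned variable with the kernel $P(v_V\mid\pa_V)$. This
turns $Q$ into a multilinear function $f(q_1,\dots,q_K)$, written out
in~\eqref{eq:f}. The \emph{reduced program} optimizes $f$ over $\prod_jF_j(P)$. It
is declared infeasible if a removed or pinned component has an improper factor.

The reduced program \emph{is the linear program}
\begin{equation}
\label{eq:lp}
\min/\max\ \sum_j c_j^\top q_j
\quad\text{s.t.}\quad A_jq_j=P_j,\quad \ind^\top q_j=1,\quad q_j\ge0,
\end{equation}
\begin{equation}
\label{eq:two}
q_j(R_{S_1}{=}r_1,\,R_{S_2}{=}r_2)=P(S_1{=}r_1)\,q_j(R_{S_2}{=}r_2)
\quad\text{for all }r_1,r_2,
\end{equation}
if these constraints cut out each $F_j(P)$ and $f=\sum_jc_j^\top q_j$ on
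$\prod_jF_j(P)$. Here~\eqref{eq:two} is imposed only on components in which one
private set, labelled $S_1$, consists of roots. When $K=0$ the objective is a
number computed from $P$, which counts as linear.
\end{definition}

\begin{definition}[Saturation]
\label{def:saturation}
A component $C$ is \emph{saturated} if $F_C(P)\neq\emptyset$ for every causal
order and every positive table in which $P_C$ is proper. A private variable $W$ is
\emph{blind} to $A\in S_{12}$ if $A\notin\Pa_W$ and some outside parent of $C$
lies in $\Pa_W\setminus\Pa_A$. The \emph{graphical tests} are the following.
\begin{itemize}[leftmargin=1.5em,itemsep=0.1em]
\item \emph{Reachability:} each outside parent is a parent or a descendant of each
variable of $C$.
\item \emph{Cross edges:} each variable of $S_1$ is a parent or a child of each
variable of $S_2$.
\item \emph{No two-sided blindness:} no $A\in S_{12}$ has variables blind to it in
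both $S_1$ and $S_2$.
\end{itemize}
\end{definition}

With one hyperedge the last two tests are vacuous. An unconfounded variable passes
all three.

\begin{definition}[Covering]
A component is \emph{covered} if $S_1$ or $S_2$ contains only roots. In particular
this holds when they are empty.
\end{definition}

\begin{definition}[Linearity of the objective]
\label{def:linearity}
The objective is \emph{linear} if, for every causal order and positive table, $f$
agrees on $\prod_jF_j(P)$ with some $\sum_jc_j^\top q_j$.
\end{definition}

\subsection{The criterion}

\begin{theorem}[Sharp bounds as a linear program; \citealp{bellot2026}]
\label{thm:lp}
Let every $c$-component of $\G$ have at most two hyperedges, and let $Q$ be a
linear query. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.1em]
\item For every causal order and positive table, the reduced program is the linear
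program \eqref{eq:lp}--\eqref{eq:two}, it is feasible exactly when some model
reproduces the table, and in that case its optima are the sharp bounds.
\item The removed components are saturated, the remaining components are covered,
and the objective is linear.
\end{enumerate}
Moreover, a component is saturated if and only if it passes the graphical tests.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Statement~(i) spells out two points that
\citet{bellot2026} specifies outside the displayed theorem (Def.~5 and Sec.~5
there) and uses in its proof. All causal orders are considered, and the linear
program must have the same feasible sets and objective as the reduced program. The
second point cannot be weakened to agreement of optimal values.

\begin{example}
\label{ex:reading}
Take $\G:\{X\to Y\to D,\ X\leftrightarrow Y,\ X\leftrightarrow D\}$ and
$Q=P(Y{=}1)$. The only component remains and is not covered. It passes the
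graphical tests, so every positive table is reproducible, and~\eqref{eq:lp} returns
the correct value $P(Y{=}1)$. The polytope of~\eqref{eq:lp} is nevertheless larger
than $F_1(P)$ at the uniform table (Lemma~\ref{lem:cover}).\qed
\end{example}

\section{Worked examples}
\label{sec:examples}

Two small diagrams show the two new steps of the proof.

\subsection{Sampling a cause after its effects}

In Example~\ref{ex:reading}, let $U_1$ be the latent of $\{X,Y\}$ and $U_2$ that of
$\{X,D\}$. Factor a given table as $P(y)\,P(d\mid y)\,P(x\mid y,d)$. Draw $Y$ with
a seed in $U_1$. Draw $D$ from its parent $Y$ with a seed in $U_2$. The variable
$X$ sees both latents, so it recomputes $Y$ and $D$ and draws its own value last.
Although $X$ is first in the causal order, it is best placed last in the chain
rule. In general we postpone each variable of $S_{12}$ in this way, up to the next
outside parent.

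\subsection{A switch}

Let $\G:\{A\to Z\to X\to Y,\ Z\to Y,\ A\leftrightarrow X,\ A\leftrightarrow Y\}$
with binary variables, so that $X$ and $Y$ are both blind to $A$. Ask that $A$ be a
fair bit and that
\[
(X,Y)=(A,0)\ \text{ when }Z=0,\qquad (X,Y)=(0,A)\ \text{ when }Z=1.
\]
Holding $Z$ at $0$ gives $A=R_X(Z{=}0)$, a function of one latent. Holding $Z$ at
$1$ gives $A=R_Y(Z{=}1,X{=}0)$, a function of the other. Then $A$ is independent of
itself, which a fair bit is not.

\section{Conclusion}
\label{sec:conclusion}

The graphical tests say that a component can run the chain rule, with each variable
reading or recomputing those listed before it. When a test fails, a factor with at
most one random bit cannot be realized. Given these two facts, the criterion
follows from the factorization over components. The argument does not settle the
case of three or more hyperedges, which \citet{bellot2026} leaves open.

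\appendix

\section{Proofs}
\label{app:proofs}

We write $\ind[\,\cdot\,]$ for an indicator. A \emph{fair bit} is uniform on
$\{0,1\}$.

\subsection{Response laws}

\begin{lemma}[Realizable laws]
\label{lem:real}
A law $q$ of $R_C$ is realizable if and only if $R_{S_1}\perp R_{S_2}$ under $q$.
In particular, the realizable laws form a compact set.
\end{lemma}

\begin{proof}
In a model, $R_{S_1}$ and $R_{S_2}$ are functions of independent latents.
Conversely, take as latents $(R_{S_1},\xi)$ and $R_{S_2}$, where $\xi$ is an
independent uniform seed. The variables of $S_{12}$ see both, and use $\xi$ to draw
$R_{S_{12}}$ from $q(\,\cdot\mid R_{S_1},R_{S_2})$. Independence is a closed
condition on the simplex.
\end{proof}

\begin{lemma}[Factorization]
\label{lem:factor}
A model reproduces a positive table $P$ if and only if $q_C\in F_C(P)$ for every
$C$. For any one component, a law $q$ with $A_Cq=P_C$ gives the roots of $C$ their
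joint margin under $P$.
\end{lemma}

\begin{proof}
For an initial segment $T$ of $\prec$, the model gives $\bv_T$ the probability
\[
\prod_C q_C\{R_V(\pa_V)=v_V\text{ for all }V\in C\cap T\}.
\]
If $A_Cq_C=P_C$ for all $C$, taking $T=\bV$ gives $P(\bv)$. Conversely, if the
model reproduces $P$, then $P(v_V\mid\bv_{\prec V})$ is the ratio of two successive
products, in which only the term of the component of $V$ changes. The ratios for
$V\in C$ telescope to $A_Cq_C$.

For the second claim, draw $R_C\sim q$ and generate the variables in order, those
in $C$ from their response types and the others from
$P(\,\cdot\mid\bv_{\prec V})$ with fresh randomness. The outcome has law
$(A_Cq)(\bv)\prod_{V\notin C}P(v_V\mid\bv_{\prec V})=P(\bv)$, and each root of $C$
equals its response type.
\end{proof}

\subsection{Saturation and covering}

\begin{lemma}[Saturation]
\label{lem:sat}
If $C$ passes the graphical tests, it is saturated. Otherwise there are a causal
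order and a positive table for which $P_C$ is proper, $F_C(P)$ is empty, and all
other factors are uniform.
\end{lemma}

\begin{proof}
Some causal order puts $Z$ before $Y$ exactly when $Z$ is not a descendant of $Y$.
Hence reachability says that, in every causal order,
\begin{equation}
\label{eq:reach}
\text{each outside parent of $C$ that precedes $Y\in C$ is a parent of $Y$.}
\end{equation}

\emph{Sufficiency.} Fix $\prec$ and a positive table with $P_C$ proper. View $P_C$
as a law $p(\,\cdot\mid\bz)$ of $C$ for each value $\bz$ of the outside parents.
By~\eqref{eq:reach}, $O_V:=\Pa_V\setminus C$ is the set of outside parents that
precede $V$. These sets grow along $\prec$, and we cut $C$ into consecutive
\emph{layers} on which $O_V$ is constant. Summing out the variables of $C$ from the
last one backwards deletes their conditionals from the product $P_C$. So the margin
of $p$ on the layers up to and including that of $V$ depends on $\bz$ only
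through $O_V$.

Within each layer, move the variables of $S_{12}$ to the end. Call the resulting
list $V_1,\dots,V_n$. By the previous paragraph,
$p(v_i\mid v_1,\dots,v_{i-1},\bz)$ depends on $\bz$ only through $O_{V_i}$. The
chain rule therefore samples $p(\,\cdot\mid\bz)$, for every $\bz$, by equations
\begin{equation}
\label{eq:chain}
x_i=g_i\bigl(x_1,\dots,x_{i-1},\,\bz_{O_{V_i}},\,\xi_i\bigr),\qquad i=1,\dots,n,
\end{equation}
with independent uniform seeds $\xi_i$. We claim that
\[
D_i=\{V_j:\ j\ge i,\ V_i\notin\Pa_{V_j}\}
\]
misses $S_1$ or $S_2$, and so lies in one hyperedge.
\begin{itemize}[leftmargin=1.5em,itemsep=0.1em]
\item Suppose $V_i$ is private. The private variables are still in causal order, so
by the cross-edge test each later one on the opposite side is a child of $V_i$.
\item Suppose $V_i\in S_{12}$. A private member of $D_i$ belongs to a later layer,
so it is blind to $V_i$. Such members cannot occur on both sides.
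\end{itemize}
Store $\xi_i$ in the latent of a hyperedge containing $D_i$.

The mechanism of $V_j$ obtains $x_1,\dots,x_j$ in turn and outputs $x_j$. If $V_i$
is a parent of $V_j$, it takes $x_i$ to be the value of that parent. Otherwise it
evaluates~\eqref{eq:chain}, which it can do because $V_j\in D_i$ and
$O_{V_i}\subseteq O_{V_j}$. Parents that come later in the list are ignored. With
the outside parents held at $\bz$, the variables $V_1,V_2,\dots$ thus take the
values~\eqref{eq:chain} one after another, and the induced law $q$ satisfies
$A_Cq=P_C$.

\emph{Necessity.} In each case below we specify a kernel $p(\,\cdot\mid\bz)$, with
every unmentioned variable of $C$ equal to $0$, and show that no realizable $q$ has
$A_Cq=p$. Write $\zero$ for the all-zero assignment and $\be$ for the assignment
that is $1$ at the outside parent $Z$ and $0$ elsewhere. We hold the outside
parents at $\zero$ or at $\be$. Equalities hold $q$-almost surely.
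\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.2em]
\item If reachability fails, choose an order with $Z\prec Y$ and $Z\notin\Pa_Y$.
Set $Y=\ind[Z{=}1]$. Under both settings all parents of $Y$ are $0$, so
$R_Y(\zero)$ equals both $0$ and $1$.
\item If $X\in S_1$ and $Y\in S_2$ are not joined by an edge, take any order, say
with $X\prec Y$. Let $X$ be a fair bit and $Y=\ind[X{=}1]$. Under $\zero$ all
parents of $X$ and $Y$ are $0$, so $R_X(\zero)=R_Y(\zero)$ is a fair bit.
\item If reachability holds and $X\in S_1$, $Y\in S_2$ are both blind to $A$, take
any order, and let $Z$ be the earlier of two outside parents witnessing this. Since
$Z\notin\Pa_A$, \eqref{eq:reach} gives $A\prec Z\prec X,Y$. Let $A$ be a fair bit
and set
\[
X=\ind[A{=}1,\,Z{\neq}1],\qquad Y=\ind[A{=}1,\,Z{=}1].
\]
Under both settings all parents of $A$ are $0$, so $A=R_A(\zero)$. Under $\zero$ we
have $(X,Y)=(A,0)$, and under $\be$ we have $(X,Y)=(0,A)$. As $A$ is a parent of
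neither, $R_X(\zero)=R_A(\zero)=R_Y(\be)$ is a fair bit.
\end{enumerate}
Case (a) is absurd, and (b) and (c) contradict $R_X\perp R_Y$.

In each case $p$ is a product of conditionals, each of which uses only earlier
members of $C\cup\Pa(C)$. Mix each conditional with the uniform law, with weight
$\varepsilon$, and give the variables outside $C$ uniform conditionals. This
defines a positive table whose factor $P_C$ is proper and tends to $p$ as
$\varepsilon\to0$. The set $\{A_Cq:q\text{ realizable}\}$ is compact by
Lemma~\ref{lem:real} and omits $p$, so it omits $P_C$ for small $\varepsilon>0$.
\end{proof}

\begin{lemma}[Covering]
\label{lem:cover}
If $C$ is covered, then for every positive table $F_C(P)$ is cut out by the
constraints \eqref{eq:lp}--\eqref{eq:two}. Otherwise $F_C(P)$ is not convex at the
uniform table.
\end{lemma}

\begin{proof}
If $S_1$ consists of roots, $A_Cq=P_C$ gives $R_{S_1}$ the law $P(S_1)$ by
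Lemma~\ref{lem:factor}. The independence in Lemma~\ref{lem:real} is
then~\eqref{eq:two}.

Otherwise choose non-roots $X\in S_1$ and $Y\in S_2$. Draw the response types of
$C$ independently, uniformly among the constant maps under $q$, and uniformly among
all maps under $q'$. Both laws are realizable and give the uniform factor. Under
$q'$, the events ``$R_X$ is not constant'' and ``$R_Y$ is not constant'' have
probabilities $\alpha,\beta>0$. Under $(q+q')/2$ they have probabilities $\alpha/2$
and $\beta/2$, while their intersection has probability $\alpha\beta/2$. They are
dependent, so the midpoint is not realizable.
\end{proof}

\subsection{The criterion}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The last sentence of the theorem is Lemma~\ref{lem:sat}.

\emph{Step 1: the objective.} Take a model that reproduces $P$ and an event $E$ of
$Q$. Fix the response types $r=(r_1,\dots,r_K)$ of the remaining components, the
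values $s$ of the roots of removed components, and a candidate value $w_V$ for each
pinned variable that $E$ evaluates. Other response types do not affect $E$ and may
be set arbitrarily. These data decide whether $E$ holds, and they determine the one
argument $\pa_V$ at which each such $V$ is evaluated. The candidates are the true
values exactly when $R_V(\pa_V)=w_V$ for each $V$. Independence of the components
and Lemma~\ref{lem:factor} give
\begin{equation}
\label{eq:f}
\Pr(E)=\sum_{r,s,w}\ind[E\text{ holds at }r,s,w]\,
\prod_{j}q_j(r_j)\prod_{C\text{ removed}}P(s_C)\prod_{V}P(w_V\mid\pa_V).
\end{equation}
Hence $Q=f(q_1,\dots,q_K)$ in every model that reproduces $P$.

\emph{Step 2: sufficiency.} Assume (ii), and fix an order and a positive table. If
a removed or pinned component has an improper factor, no model reproduces $P$ and
the program is infeasible. Otherwise all these components have nonempty feasible
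sets, because they are saturated: the removed ones by assumption and the pinned
ones by Lemma~\ref{lem:sat}. By Lemma~\ref{lem:factor}, the tuples
$(q_1,\dots,q_K)$ of the models reproducing $P$ are then exactly the points of
$\prod_jF_j(P)$. So the program is feasible exactly when such a model exists, and
by Step~1 its optima are the sharp bounds. Lemma~\ref{lem:cover} and linearity of
the objective make it the linear program \eqref{eq:lp}--\eqref{eq:two}.

\emph{Step 3: necessity.} Assume (i). The objective is linear by
Definition~\ref{def:reduced}. Each $F_j(P)$ is a polytope, so each remaining
component is covered by Lemma~\ref{lem:cover}. Suppose a removed component $C$ is
not saturated, and take the order and table of Lemma~\ref{lem:sat}. All factors are
proper, and each remaining factor is uniform, hence realized by independent uniform
constants. The program is therefore feasible. But $F_C(P)$ is empty, so no model
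reproduces $P$, contrary to~(i).
\end{proof}

\section{Further forms of the linearity condition}
\label{app:linearity}

\citet[Def.~8]{bellot2026} also states two ways of checking
Definition~\ref{def:linearity}. The proof above uses neither. We verify them so
that the theorem may be applied with either one.

A \emph{four-term difference} is $f(a,b)-f(a',b)-f(a,b')+f(a',b')$, where two
arguments of $f$ vary and the others are fixed. Let $E_j(P)$ be the affine space
defined by the equalities in \eqref{eq:lp}--\eqref{eq:two}. Replacing the
functionals in the row space of these equalities by their values expresses $f$ in
free coordinates on $\prod_jE_j(P)$. This \emph{row-space reduction} leaves no
product of different vectors exactly when $f$ is affine on that space.

\begin{proposition}[Testing linearity]
The objective is linear if and only if all four-term differences vanish at feasible
points. If the remaining components are covered, it is linear if and only if $f$ is
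affine on $\prod_jE_j(P)$ for every order and positive table with
$\prod_jF_j(P)\neq\emptyset$.
\end{proposition}

\begin{proof}
Let $K\ge1$. Since $\ind^\top q_1=1$, an affine objective is linear.

\emph{Differences.} They vanish for a linear function. Conversely, fix a feasible
$q^0$. If they vanish, the change in $f$ from replacing $q_j^0$ by $q_j$ does not
depend on the other arguments. So
$f(q)=f(q^0)+\sum_j\bigl[f(q_j,q^0_{-j})-f(q^0)\bigr]$, which is affine.

\emph{Row space.} One direction follows from $F_j(P)\subseteq E_j(P)$. For the
other, take $q_j\in F_j(P)$. Let $u_j$ give $R_{S_1}$ the law $P(S_1)$ and make the
other response types independent and uniform. Then
$q_j^\varepsilon=(1-\varepsilon)q_j+\varepsilon u_j$ is strictly positive, and it
is realizable because it satisfies~\eqref{eq:two}. Complete these laws to a model
with the pinned kernels and removed root margins of $P$, and with all other
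response types independent and uniform. Its table $P^\varepsilon$ is positive and
gives the same $f$ and the same constraint matrices as $P$. Hence
$E_j(P^\varepsilon)=E_j(P)+q_j^\varepsilon-q_j$, and by Lemma~\ref{lem:cover} the
set $F_j(P^\varepsilon)$ contains a neighbourhood of $q_j^\varepsilon$ in this
space. The polynomial $f$ is thus affine on an open subset of
$\prod_jE_j(P^\varepsilon)$, and so on all of it. Let $\varepsilon\to0$.
\end{proof}

\section{Related work}
\label{app:related}

\paragraph{The original proof.}
The theorem and its conditions are due to \citet{bellot2026}, whose proof is the
only earlier one we know. Lemma~\ref{lem:sat} replaces Lemmas~4--7 of that paper.
There, sufficiency is shown first for one hyperedge, then for two hyperedges
without outside parents by an induction with four cases, and finally in general by
a double induction whose step is a three-stage construction. The necessity of the
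blindness test goes through an identity between absolute conditional gaps. The new
ingredients here are the single list with its sets $D_i$, which removes both
inductions, and the switch in case~(c), which removes the identity.

Several ideas are taken from that paper. These are the use of seeds that other
variables recompute, the choice of a latent for a shared variable according to the
side that is blind to it, the witnesses (a) and (b), and the passage to positive
tables by compactness. Lemma~\ref{lem:real} is its Lemma~2, Step~1 is its pinning
argument, and Steps~2 and~3 follow its assembly. The midpoint argument in
Lemma~\ref{lem:cover} is also from there, with two uniform laws in place of a
signed perturbation.

\paragraph{Models with latent variables.}
Lemma~\ref{lem:factor} is the factorization of \citet{tian2002}, and
Lemma~\ref{lem:real} is a form of Example~3.4 of \citet{evans2016}. Storing a
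response map in a latent so that another variable can recompute its output appears
in \citet[Sec.~2.3]{evans2023}. Witness~(a) is the kind of violation detected by
the instrumental inequality \citep{pearl1995}. Freezing variables to expose an
independence, as in~(b), is the method of \citet{evans2012}. All three witnesses
use only the support of the kernel, a style of argument developed by
\citet{fraser2019}.

\paragraph{Linear programs.}
\citet{sachs2023} give sufficient conditions for sharp bounds by linear
programming. \citet{sachs2026} derive the complete observable constraints when each
component has at most one hyperedge, and identify structures that force
inequalities. \citet{rossetto2026} obtain linear programs when only a causal order
is assumed.

\end{document}
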